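\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{mathpazo}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\setlist[enumerate,2]{label=\textup{(\alph*)},itemsep=1pt,topsep=1pt}
\setlist[itemize]{itemsep=1pt,topsep=2pt}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}

\let\leq\leqslant
\let\geq\geqslant
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
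\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NPP}{\mathbb N^{\ast}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Argmin}{\operatorname{Argmin}}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\xh}{\widehat{x}}

\begin{document}

\title{\sffamily Instance optimality of FISTA among bounded fixed-step methods,\\
with or without minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
FISTA is known to be optimal in the worst case. We compare it, on each
individual convex problem, with an arbitrary fixed-step proximal gradient
method whose iterates are bounded on all solvable problems in Hilbert spaces.
Up to a constant that depends on neither the problem nor the iteration count,
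no such method travels farther than FISTA or decreases the objective more. If
the infimum is finite and such a method approaches it at the rate
$\bigO(n^{-\alpha})$ with $\alpha<2$, then so does FISTA. This fails for
$\alpha=2$.

We also prove that every such method with rate $\bigO(1/n^2)$ on solvable
problems minimizes all problems that are bounded below. No slower rate has this
consequence. Both results come from one construction, which represents a finite
run on an arbitrary problem as the projection of a run on a solvable problem in
one more dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix $\gamma\in\left]0,+\infty\right[$. By a \emph{problem} we mean a quadruple
$(\HH,f,g,x_0)$ with the following properties.

\begin{assumption}\label{as:1}\
\begin{enumerate}[label=\bfseries(A\arabic*)]
\item $\HH$ is a real Hilbert space and $x_0\in\HH$;
\item $f\colon\HH\to\RR$ is convex and has a $(1/\gamma)$-Lipschitz continuous
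gradient;
\item $g\colon\HH\to\left]-\infty,+\infty\right]$ is proper, convex, and lower
semicontinuous.
\end{enumerate}
\end{assumption}

The task is to minimize $h\coloneqq f+g$, starting from $x_0$. The problem is
\emph{solvable} if $\Argmin h\neq\varnothing$, and \emph{smooth} if $g=0$. The
best known algorithm for this task is due to Beck and Teboulle \cite{BT}, who
extended Nesterov's method \cite{Nesterov} by using the operator
$T\coloneqq\Prox_{\gamma g}\circ(\Id-\gamma\nabla f)$.

\begin{algorithm}[FISTA]\label{alg:fista}
Let $(\tau_n)_{n\in\NPP}$ be \emph{admissible}, that is, $\tau_1=1$,
$\tau_n\leq\tau_{n+1}$, and $\tau_{n+1}^2-\tau_{n+1}\leq\tau_n^2$ for every
$n\in\NPP\coloneqq\{1,2,\ldots\}$. Starting with $y_1\coloneqq x_0$, iterate
\begin{equation}
x_n\coloneqq Ty_n,\qquad
y_{n+1}\coloneqq x_n+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}).
\end{equation}
\end{algorithm}

The choice $\tau_n\equiv1$ gives the proximal gradient method (ISTA). The choice
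$\tau_{n+1}^2-\tau_{n+1}=\tau_n^2$ gives \emph{classical FISTA}, whose iterates
we denote by $(\xh_n)_{n\in\NPP}$, with $\xh_0\coloneqq x_0$.

On a solvable problem, $h(\xh_n)-\min h=\bigO(1/n^2)$. Bauschke, Bui, and Wang
\cite{BBW} investigated what survives when minimizers may be absent. For
instance, one still has $h(\xh_n)\to\inf h$ \cite[Proposition~5.8]{BBW}. The
convergence can now be arbitrarily slow, however, and the usual reason for
choosing FISTA is lost. That reason is the lower bound of Nemirovski and Yudin
\cite{NY}, which concerns specially built functions and is expressed through the
distance to a minimizer. It says nothing about the problem at hand. Two
questions arise.

\medskip
\noindent
{\em On a given problem, possibly without minimizers, can another method do
better than FISTA? And does the behaviour of a method on solvable problems
determine its behaviour on the others?}
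\medskip

We answer these questions for methods with predetermined coefficients. This is
the type of method studied in performance estimation \cite{DT,THG,JDR}, and it is
called oblivious in \cite{AS}.

\begin{algorithm}[fixed-step method]\label{alg:method}
For $n=1,2,\ldots$, define $y_n$, $(z_n,v_n)$, and $x_n$ by
\begin{equation}\label{e:method}
\left\lfloor
\begin{array}{l}
y_n=x_0-\gamma\sum_{j<n}\big(a_{n,j}\nabla f(y_j)+a'_{n,j}v_j\big),\smallskip\\
z_n=x_0-\gamma\sum_{j\leq n}\big(b_{n,j}\nabla f(y_j)+b'_{n,j}v_j\big),
\qquad v_n\in\partial g(z_n),\smallskip\\
x_n=x_0-\gamma\sum_{j\leq n}\big(c_{n,j}\nabla f(y_j)+c'_{n,j}v_j\big).
\end{array}
\right.
\end{equation}
The coefficients are real numbers given in advance, $b'_{n,n}>0$, and $f$ and $g$
receive the same total weight:
\begin{equation}\label{e:balance}
a_n\coloneqq\sum_ja_{n,j}=\sum_ja'_{n,j},\qquad
b_n\coloneqq\sum_jb_{n,j}=\sum_jb'_{n,j},\qquad
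c_n\coloneqq\sum_jc_{n,j}=\sum_jc'_{n,j}.
\end{equation}
\end{algorithm}

Henceforth, \emph{method} means an instance of Algorithm~\ref{alg:method}. The
second line of \eqref{e:method} determines $(z_n,v_n)$ uniquely through one
evaluation of $\Prox_{\gamma b'_{n,n}g}$. An iteration therefore costs one
gradient and one proximal step, and $x_n$ is its output. Long steps, negative
steps, and unlimited memory are all permitted. Condition \eqref{e:balance}
ensures that moving a linear term from $f$ to $g$ does not change the iterates.

Throughout, $\PP$ denotes either the class of all problems or the class of all
smooth problems. Unless a class is specified, our results hold for both choices,
with hypotheses and conclusions referring to the same class. We call a method
\begin{itemize}
\item \emph{bounded} if $(x_n)$, $(y_n)$, and $(z_n)$ are bounded on every
solvable problem in $\PP$;
\item \emph{accelerated} if $\sup_{n}n^2(h(x_n)-\min h)<+\infty$ on every
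solvable problem in $\PP$.
\end{itemize}
Both properties involve solvable problems only, and the bounds may depend on the
problem. Our \textbf{main results} are as follows.
\begin{itemize}
\item Theorem~\ref{t:lift} represents the first $n$ iterations of a bounded
method on an arbitrary problem as the projection of its iterations on a solvable
problem in $\HH\times\RR$. The distance to the new minimizer is controlled by a
proximal point of $h$.
\item Theorem~\ref{t:fista} shows that for every bounded method there is a
constant $C$ such that, on every problem in $\PP$ with $x_0\in\dom h$ and for
every $n$,
\begin{equation}
\norm{x_n-x_0}\leq C\norm{\xh_n-x_0}
\quad\text{and}\quad
h(x_0)-h(x_n)\leq C\big(h(x_0)-h(\xh_n)\big).
\end{equation}
If moreover $\inf h>-\infty$ and $\alpha\in\left]0,2\right[$, then, with
$C_\alpha$ independent of the problem,
\begin{equation}\label{e:carl}
n^\alpha\big(h(\xh_n)-\inf h\big)\leq
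C_\alpha\max_{0\leq k\leq n}(k+1)^\alpha\big(h(x_k)-\inf h\big).
\end{equation}
Example~\ref{ex:two} shows that $\alpha=2$ must be excluded.
\item Theorem~\ref{t:transfer} shows that every bounded accelerated method
satisfies $h(x_n)\to\inf h$ whenever $\inf h>-\infty$, and that it can replace
FISTA in \eqref{e:carl}. By Theorem~\ref{t:sharp}, the rate $1/n^2$ is the exact
threshold for this implication on the smooth class.
\item Theorem~\ref{t:exact} attaches an exponent $\theta\in\left]0,1\right[$ to
every semialgebraic problem whose infimum is finite and not attained. On that
problem, the error of every bounded method is at least a positive multiple of
$n^{-2\theta}$ for all $n$, and every bounded accelerated method attains this
order.
\end{itemize}
Methods that compute their coefficients from the data, such as line searches,
are in general not covered. Adaptive restarts of FISTA are covered; see
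Remark~\ref{r:scope}.

Let us describe the closest earlier work. Upper bounds that do not require a
minimizer go back at least to G\"uler \cite{Guler}. They are turned into rates,
by optimizing over the comparison point, in \cite{JLLO,CT,Chizat}. Chizat
\cite{Chizat} formulates this step with the Moreau envelope, as we do, and proves
lower bounds for particular algorithms on problems over measures. Sakabe
\cite{Sakabe} describes how gradient descent and Nesterov's method diverge on
smooth functions that are unbounded below. Gradient descent is compared with the
path $t\mapsto\Prox_{th}x_0$ in \cite{JDST,WBTY,PZTT}. All these arguments use
inequalities specific to the algorithm under study. Results on whole classes of
methods are classical for linear least squares, where Markov's inequality limits
the speed of semiiterative methods and converse theorems are available
\cite[Chapters~4 and~6]{EHN}. Polynomial arguments also give the worst-case
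bounds of \cite{AS}. We borrow this idea in Lemma~\ref{l:markov}; the new step is
Theorem~\ref{t:lift}, which carries it from quadratics to every convex problem.
Guarantees that are implicit in other guarantees appear, in primal-dual form, in
\cite{GW}. We are not aware of an earlier lower bound that applies to all bounded
methods on each nonquadratic problem, nor of an earlier version of
Theorem~\ref{t:transfer}.

Section~\ref{sec:aux} gathers facts on sequences and envelopes, and
Section~\ref{sec:coeff} examines the coefficients of a bounded method. The lifting
is constructed in Section~\ref{sec:lift}. It is applied to FISTA in
Section~\ref{sec:fista} and to other methods in Section~\ref{sec:other}. Open
problems are listed in Section~\ref{sec:open}, and some routine proofs are
deferred to the appendices.

We write $\xi_n\asymp\eta_n$ if the quotient $\xi_n/\eta_n$ lies between two
positive constants, and $\xi_+\coloneqq\max\{\xi,0\}$. The words increasing and
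decreasing are meant in the wide sense. Other notation is that of \cite{BC}.

\section{Auxiliary results}
\label{sec:aux}

The first lemma is a discrete form of an argument of Berens and Lorentz
\cite{BL}.

\begin{lemma}\label{l:seq}
Let $0<\alpha<\beta$ and $L>0$, and let $K\geq2$ be an integer such that
$LK^{\alpha-\beta}\leq1/2$. Let $(\mu_n)_{n\in\NPP}$ be a decreasing sequence in
$\left[0,+\infty\right[$ and let $(e_n)_{n\in\NPP}$ be a sequence in $[0,+\infty]$
such that
\begin{equation}\label{e:rec}
(\forall n\in\NPP)\quad\mu_{Kn}\leq e_n+LK^{-\beta}\mu_n.
\end{equation}
Then the following hold:
\begin{enumerate}
\item\label{i:seq1}
$(\forall n\in\NPP)$
$n^\alpha\mu_n\leq K^\alpha\mu_1+2K^{2\alpha}\max_{1\leq k\leq n}k^\alpha e_k$.
\item\label{i:seq2}
If $\sup_nn^\alpha\mu_n=+\infty$, then the set
$\{n\in\NPP\mid\mu_{Kn}>K^{-\alpha}\mu_n\}$ is infinite, and
$0<\mu_n\leq2K^\alpha e_n$ for every $n$ in this set.
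\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:seq}.
\end{proof}

Given a problem and $t>0$, we set
\begin{equation}
p_t\coloneqq\Prox_{th}x_0,\qquad r(t)\coloneqq\norm{x_0-p_t},\qquad
M(t)\coloneqq\min_{x\in\HH}\Big(h(x)+\frac{\norm{x-x_0}^2}{2t}\Big)
=h(p_t)+\frac{r(t)^2}{2t}.
\end{equation}
When $\inf h>-\infty$, we also set
\begin{equation}
m(t)\coloneqq M(t)-\inf h.
\end{equation}

\begin{lemma}\label{l:env}
Let $t>0$ and $K\geq1$. Then the following hold:
\begin{enumerate}
\item\label{i:env1} $r(Kt)\leq Kr(t)$.
\item\label{i:env2} $(\forall x\in\HH)$
$h(x)\geq M(t)+t^{-1}r(t)\big(r(t)/2-\norm{x-x_0}\big)$.
\item\label{i:env3} $M(s)\downarrow\inf h$ as $s\to+\infty$. If
$\Argmin h=\varnothing$, then every minimizing sequence tends to $+\infty$ in
norm; in particular, $r(s)\to+\infty$.
\item\label{i:env4} Suppose that $\inf h>-\infty$. Then $r(t)^2\leq2t\,m(t)$.
Moreover, if $\norm{w-x_0}\leq\Lambda r(t)$, then
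\begin{equation}
m(Kt)\leq h(w)-\inf h+\Lambda^2K^{-1}m(t).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:env}.
\end{proof}

We shall use the basic inequalities for FISTA in the following form.

\begin{fact}[{see \cite[Lemmas~3.1 and~3.2]{BBW}}]\label{f:step}
Let $(x_n)_{n\in\NPP}$ be generated by Algorithm~\ref{alg:fista}, let
$z\in\dom h$, and set
\begin{equation}
u_n\coloneqq\tau_nx_n-(\tau_n-1)x_{n-1},\qquad
\nu_n\coloneqq\frac{\norm{x_n-x_{n-1}}^2}{2\gamma},\qquad
\delta_n\coloneqq\tau_n^2+\tau_{n+1}-\tau_{n+1}^2\in[0,\tau_{n+1}],
\end{equation}
and $E_n\coloneqq\tau_n^2(h(x_n)-h(z))+\norm{u_n-z}^2/(2\gamma)$. Then, for every
$n\in\NPP$,
\begin{gather}
E_1\leq\frac{\norm{x_0-z}^2}{2\gamma},\qquad
E_{n+1}\leq E_n-\delta_n\big(h(x_n)-h(z)\big),\label{e:energy}\\
h(x_{n+1})+\nu_{n+1}\leq h(x_n)+\Big(\frac{\tau_n-1}{\tau_{n+1}}\Big)^2\nu_n.
\label{e:kinetic}
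\end{gather}
\end{fact}

For classical FISTA, we have $\delta_n\equiv0$ and $(n+1)/2\leq\tau_n\leq n$. Thus
\eqref{e:energy} gives $h(\xh_n)\leq h(z)+\norm{x_0-z}^2/(2\gamma\tau_n^2)$, and
minimizing over $z$ yields the known estimate
\begin{equation}\label{e:upper}
(\forall n\in\NPP)\quad h(\xh_n)\leq M(\gamma n^2/4).
\end{equation}

\begin{lemma}\label{l:rate}
Let $(x_n)_{n\in\NPP}$ be generated by Algorithm~\ref{alg:fista}. Then the
following hold:
\begin{enumerate}
\item\label{i:rate1} If $\inf h>-\infty$ and
$\sup_n\tau_n^2(h(x_n)-\inf h)<+\infty$, then
$\sup_n\tau_n\norm{x_n-x_{n-1}}<+\infty$.
\item\label{i:rate2} If the problem is solvable, then
$\sup_n(\tau_1+\cdots+\tau_n)(h(x_n)-\min h)<+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{The coefficients}
\label{sec:coeff}

For a method applied to a problem, we set
\begin{equation}
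S_n\coloneqq\conv\{x_j,y_j,z_j\mid1\leq j\leq n\}.
\end{equation}
This set contains $x_0=y_1$, the best point found so far, and every average of
the iterates. Given $\kappa\geq1$, we say that the method is
\emph{$\kappa$-stable} if, for every solvable problem in $\PP$,
\begin{equation}\label{e:stable}
(\forall\bar x\in\Argmin h)(\forall n\in\NPP)(\forall w\in S_n)\quad
\norm{w-x_0}\leq\kappa\norm{x_0-\bar x}.
\end{equation}

\begin{lemma}[uniform boundedness]\label{l:ubp}
The following hold:
\begin{enumerate}
\item\label{i:ubp1} A method is bounded if and only if it is $\kappa$-stable for
some $\kappa\geq1$.
\item\label{i:ubp2} Let $(\vartheta_n)_{n\in\NPP}$ be a sequence in
$\left]0,+\infty\right[$. Suppose that a method satisfies
$\sup_n\vartheta_n(h(x_n)-\min h)<+\infty$ on every solvable problem in $\PP$.
Then there exists $B\geq1$ such that, on every such problem,
\begin{equation}
(\forall\bar x\in\Argmin h)(\forall n\in\NPP)\quad
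\vartheta_n\big(h(x_n)-\min h\big)\leq B\norm{x_0-\bar x}^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use two operations, both of which preserve $\PP$.

First, take a solvable problem, $\bar x\in\Argmin h$, and $s>0$. Set
$u\coloneqq\nabla f(\bar x)$, so that $-u\in\partial g(\bar x)$. Replace $x_0$ by
$s(x_0-\bar x)$, and replace $f$ and $g$ by
\begin{equation}
x\mapsto s^2\big(f(\bar x+x/s)-f(\bar x)-\scal{u}{x/s}\big)
\quad\text{and}\quad
x\mapsto s^2\big(g(\bar x+x/s)-g(\bar x)+\scal{u}{x/s}\big).
\end{equation}
The new problem is \emph{normalized}, in the sense that both functions are
nonnegative and vanish at $0$. By \eqref{e:balance}, each iterate $w$ becomes
$s(w-\bar x)$, and $h(x_n)-\min h$ is multiplied by $s^2$.

Second, let $(\HH_k,f_k,g_k,x_{0}^{(k)})_{k\in\NPP}$ be normalized problems with
$\norm{x_0^{(k)}}\leq2^{-k}$. On the Hilbert direct sum of the spaces $\HH_k$, set
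$f(x)\coloneqq\sum_kf_k(x^{(k)})$, $g(x)\coloneqq\sum_kg_k(x^{(k)})$, and
$x_0\coloneqq(x_0^{(k)})_{k\in\NPP}$. We have $\nabla f_k(0)=0$ and
\begin{equation}
(\forall x,y\in\HH_k)\quad
0\leq f_k(y)-f_k(x)-\scal{\nabla f_k(x)}{y-x}\leq\norm{y-x}^2/(2\gamma).
\end{equation}
Summing over $k$ shows that $f$ is finite, convex, and differentiable, and that
its gradient is computed componentwise and is $(1/\gamma)$-Lipschitz continuous.
The function $g$ is convex and lower semicontinuous, being the supremum of its
partial sums, and $g(0)=0$. Each $\Prox_{\lambda g_k}$ is nonexpansive and fixes
$0$, so $\Prox_{\lambda g}$ is computed componentwise as well. The sum is
therefore a normalized problem, with minimizer $0$, on which the method runs
componentwise.

\ref{i:ubp1}: A stable method is clearly bounded. Suppose that the method is not
$4^k$-stable for any $k\in\NPP$. The first operation provides, for each $k$, a
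normalized problem with $\norm{x_0^{(k)}}\leq2^{-k}$ on which some iterate is at
distance at least $2^k$ from $x_0^{(k)}$. On the sum of these problems, the
iterates are unbounded.

\ref{i:ubp2}: Suppose that $B=8^k$ fails for every $k\in\NPP$. We obtain, for each
$k$, a normalized problem with $\norm{x_0^{(k)}}\leq2^{-k}$ on which
$\sup_n\vartheta_n(h(x_n)-\min h)\geq2^k$. On the sum of these problems, the
supremum is infinite, contrary to the assumption.
\end{proof}

The only other feature of a method that we need is its \emph{clock}
\begin{equation}\label{e:clock}
t_n\coloneqq\gamma\max_{1\leq j\leq n}\max\{1,|a_j|,|b_j|,|c_j|\}.
\end{equation}
It measures how far the method moves on a linear function of unit slope.

\begin{lemma}\label{l:markov}
The clock of a $\kappa$-stable method satisfies $(\forall n\in\NPP)$
$t_n\leq2\kappa\gamma n^2$.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, take $\HH=\RR$, $f(x)=\lambda x^2/(2\gamma)$, $g=0$, and
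$x_0=1$. By induction, $y_j$ is a polynomial in $\lambda$ of degree at most $j-1$,
while $z_j$ and $x_j$ are polynomials of degree at most $j$. At $\lambda=0$, all
three equal $1$, and their derivatives are $-a_j$, $-b_j$, and $-c_j$,
respectively. Since $0$ is a minimizer, \eqref{e:stable} shows that they differ
from $1$ by at most $\kappa$ on $[0,1]$. Markov's inequality
\cite[Theorem~5.1.8]{BE} states that $|Q'(0)|\leq2n^2\max_{[0,1]}|Q|$ for every
real polynomial $Q$ of degree at most $n$. Apply it to $y_j-1$, $z_j-1$, and
$x_j-1$ for $j\leq n$.
\end{proof}

\begin{example}\label{ex:fista}
Algorithm~\ref{alg:fista} is a method, with
$z_n=x_n=y_n-\gamma(\nabla f(y_n)+v_n)$. It is $2$-stable, and
$a_n+1=b_n=c_n$. With $c_0\coloneqq0$, the increments
$\Delta_n\coloneqq c_n-c_{n-1}$ satisfy $1\leq\Delta_n\leq\tau_n$, so that
\begin{equation}\label{e:clockfista}
t_n\leq\gamma(\tau_1+\cdots+\tau_n).
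\end{equation}
For classical FISTA, $\Delta_n\geq n/4$ and $c_n\leq n^2$.
\end{example}

\begin{proof}
Let $\bar x\in\Argmin h$. By \eqref{e:energy}, every $u_n$ lies in the closed ball
with centre $\bar x$ and radius $\norm{x_0-\bar x}$. Since
$x_n=(1-1/\tau_n)x_{n-1}+u_n/\tau_n$ and
$y_{n+1}=(1-1/\tau_{n+1})x_n+u_n/\tau_{n+1}$, so do all the iterates. This
standard argument gives $2$-stability.

Next, $\Delta_1=1$ and $\Delta_{n+1}=1+(\tau_n-1)\Delta_n/\tau_{n+1}$. If
$1\leq\Delta_n\leq\tau_n$, then $1\leq\Delta_{n+1}\leq\tau_n\leq\tau_{n+1}$. In the
classical case, $\Delta_n\geq\tau_n/2$ implies that
\begin{equation}
\Delta_{n+1}\geq1+\frac{\tau_{n+1}^2-\tau_{n+1}-\tau_n}{2\tau_{n+1}}
\geq\frac{\tau_{n+1}}{2}.
\end{equation}
The claims follow by induction and from $(n+1)/2\leq\tau_n\leq n$.
\end{proof}

\section{The lifting}
\label{sec:lift}

We would like to modify $h$ so that $p_t$ becomes a minimizer, without changing
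the run. This is impossible in $\HH$, because the iterates may go below the level
$h(p_t)$. We therefore add a variable in which the objective is linear, and place
the minimizer farther down this slope than the clock allows the method to travel.
The slope needed for this grows only like the square root of the size of the run.
Stability then bounds the size of the run by a multiple of its own square root.

\begin{theorem}\label{t:lift}
Apply a $\kappa$-stable method to a problem in $\PP$, let $n\in\NPP$, and let
$t\geq t_n$. Then there exist a solvable problem $(\HH\times\RR,F,G,(x_0,0))$ in
$\PP$ and a point $\mathbf p\in\Argmin(F+G)$ for which the following hold, where
$\mathbf x_j,\mathbf y_j,\mathbf z_j$ are the iterates of the method on the new
problem:
\begin{enumerate}
\item\label{i:lift1} For $1\leq j\leq n$, the components in $\HH$ of
$\mathbf x_j,\mathbf y_j,\mathbf z_j$ are $x_j,y_j,z_j$.
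\item\label{i:lift2} $\norm{(x_0,0)-\mathbf p}\leq20\kappa\,r(t)$.
\item\label{i:lift3} $h(x_n)-h(p_t)\leq(F+G)(\mathbf x_n)-\min(F+G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $p\coloneqq p_t$, $r\coloneqq r(t)$, and $d\coloneqq(x_0-p)/t$. Then
$\norm d=r/t$ and $d\in\partial h(p)=\nabla f(p)+\partial g(p)$. Set
\begin{equation}
R\coloneqq\max_{1\leq j\leq n}\max\{\norm{y_j-p},\norm{z_j-p}\},\qquad
q\coloneqq\frac{\sqrt{rR}}{t},\qquad\zeta\coloneqq-2tq.
\end{equation}
Because $y_1=x_0$, we have $r\leq R$. Define $F_0(x,\xi)\coloneqq f(x)+q\xi$ and
$G_0(x,\xi)\coloneqq g(x)$. Applied to $(F_0,G_0)$ from $(x_0,0)$, the method
produces the gradients $(\nabla f(y_j),q)$, the subgradients $(v_j,0)$, and the
points
\begin{equation}\label{e:lifted}
\mathbf y_j\coloneqq(y_j,-\gamma a_jq),\qquad
\mathbf z_j\coloneqq(z_j,-\gamma b_jq),\qquad
\mathbf x_j\coloneqq(x_j,-\gamma c_jq).
\end{equation}
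If $\xi$ is the last coordinate of one of these points and $j\leq n$, then
$\xi\geq-tq$ by \eqref{e:clock}. Hence
\begin{equation}\label{e:room}
q(\xi-\zeta)\geq tq^2=\norm{d}R.
\end{equation}
We shall construct a problem $(\HH\times\RR,F,G,(x_0,0))$ in $\PP$ and a minimizer
$\mathbf p$ of $F+G$ such that
\begin{gather}
\nabla F(\mathbf y_j)=(\nabla f(y_j),q)\quad\text{and}\quad
(v_j,0)\in\partial G(\mathbf z_j)\qquad(1\leq j\leq n),\label{e:want1}\\
F+G\geq F_0+G_0,\qquad\min(F+G)\leq h(p)+q\zeta,\qquad
\norm{\mathbf p-(p,\zeta)}\leq\gamma\norm{(d,q)}.\label{e:want2}
\end{gather}

(a) \emph{$\PP$ is the class of all problems.} Set
\begin{equation}
\ell(x,\xi)\coloneqq g(p)-\scal{\nabla f(p)}{x-p}-q(\xi-\zeta),\qquad
F\coloneqq F_0,\qquad G\coloneqq\max\{G_0,\ell\},\qquad
\mathbf p\coloneqq(p,\zeta).
\end{equation}
By convexity of $f$, we have $F+G\geq F_0+\ell\geq h(p)+q\zeta$, with equality at
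$\mathbf p$. Thus $\mathbf p$ is a minimizer and \eqref{e:want2} holds. Now let
$j\leq n$ and write $\mathbf z_j=(z_j,\xi)$. Since
$d-\nabla f(p)\in\partial g(p)$, we get from \eqref{e:room} that
\begin{equation}
G_0(\mathbf z_j)-\ell(\mathbf z_j)\geq\scal{d}{z_j-p}+q(\xi-\zeta)\geq0.
\end{equation}
So $G\geq G_0$ with equality at $\mathbf z_j$. It follows that
$\partial G_0(\mathbf z_j)\subseteq\partial G(\mathbf z_j)$, which gives
\eqref{e:want1}.

(b) \emph{$\PP$ is the class of smooth problems.} Here $v_j=0$, $d=\nabla f(p)$,
and we must take $G\coloneqq0$. A convex function with a $(1/\gamma)$-Lipschitz
continuous gradient is the Moreau envelope, with parameter $\gamma$, of a proper
lower semicontinuous convex function \cite[Theorem~18.15]{BC}. Let $\Phi$ be such
a function for $F_0$. Then $J\coloneqq\Prox_{\gamma\Phi}=\Id-\gamma\nabla F_0$ and
\begin{equation}\label{e:moreau}
(\forall\mathbf w\in\HH\times\RR)\quad
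F_0(\mathbf w)=\Phi(J\mathbf w)+\norm{\mathbf w-J\mathbf w}^2/(2\gamma).
\end{equation}
Set $\mathbf p\coloneqq J(p,\zeta)=(p,\zeta)-\gamma(d,q)$, so that
$(d,q)\in\partial\Phi(\mathbf p)$. Let $F$ be the Moreau envelope, with parameter
$\gamma$, of $\max\{\Phi,\Phi(\mathbf p)\}$. Then $F$ is convex, $\nabla F$ is
$(1/\gamma)$-Lipschitz continuous, $F\geq F_0$, and
\begin{equation}
\min F=F(\mathbf p)=\Phi(\mathbf p)\leq F_0(p,\zeta)=h(p)+q\zeta.
\end{equation}
This proves \eqref{e:want2}. Now let $j\leq n$ and write $\mathbf y_j=(y_j,\xi)$.
Since $\Id-\gamma\nabla f$ is nonexpansive, \eqref{e:room} yields
\begin{equation}
\Phi(J\mathbf y_j)-\Phi(\mathbf p)\geq
\scal{d}{(y_j-\gamma\nabla f(y_j))-(p-\gamma\nabla f(p))}+q(\xi-\zeta)\geq0.
\end{equation}
Using $J\mathbf y_j$ as a competitor in the definition of $F(\mathbf y_j)$, we
deduce from \eqref{e:moreau} that $F(\mathbf y_j)\leq F_0(\mathbf y_j)$. Thus the
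nonnegative differentiable function $F-F_0$ vanishes at $\mathbf y_j$, and so does
its gradient. This gives \eqref{e:want1}.

The rest of the proof is common to both cases.

\ref{i:lift1}: By \eqref{e:want1}, the points \eqref{e:lifted} satisfy the first
$n$ steps of \eqref{e:method} for $(F,G)$. These steps determine the iterates
uniquely.

\ref{i:lift2}: Set $D\coloneqq\norm{(x_0,0)-\mathbf p}$. From \eqref{e:want2},
$\gamma\leq t$, and $r\leq R$, we obtain
\begin{equation}
D\leq\sqrt{r^2+4rR}+\frac{\gamma}{t}\sqrt{r^2+rR}
\leq(\sqrt5+\sqrt2)\sqrt{rR}\leq4\sqrt{rR}.
\end{equation}
The new problem is solvable, so \eqref{e:stable} applies to it. Together with
\ref{i:lift1}, this gives
\begin{equation}
R\leq r+\kappa D\leq5\kappa\sqrt{rR}.
\end{equation}
Consequently, $R\leq25\kappa^2r$ and $D\leq20\kappa r$.

\ref{i:lift3}: Write $\mathbf x_n=(x_n,\xi)$. By \eqref{e:want2}, the right-hand
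side of \ref{i:lift3} is at least $h(x_n)-h(p)+q(\xi-\zeta)$, and
$q(\xi-\zeta)\geq0$ by \eqref{e:room}.
\end{proof}

The next result can be read as a Markov inequality for general convex functions.

\begin{corollary}\label{c:speed}
Apply a $\kappa$-stable method to a problem in $\PP$, and let $n\in\NPP$ and
$w\in S_n$. Then
\begin{equation}
(\forall t\geq t_n)\quad\norm{w-x_0}\leq20\kappa^2r(t),
\qquad\text{and}\qquad
\norm{w-x_0}\leq160\kappa^3r(\gamma n^2/4).
\end{equation}
\end{corollary}

\begin{proof}
For the first inequality, apply \eqref{e:stable} to the problem provided by
Theorem~\ref{t:lift} and project onto $\HH$. By Lemma~\ref{l:markov}, we may take
$t=8\kappa\cdot\gamma n^2/4$, and Lemma~\ref{l:env}\ref{i:env1} then gives the
second.
\end{proof}

\section{FISTA}
\label{sec:fista}

We can now compare classical FISTA with its competitors, all started at the same
point $x_0$. By Lemma~\ref{l:ubp}\ref{i:ubp1}, the next theorem applies to every
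bounded method.

\begin{theorem}\label{t:fista}
Apply a $\kappa$-stable method to a problem in $\PP$, and choose any
$w_n\in S_n$ for each $n\in\NPP$. Then the following hold:
\begin{enumerate}
\item\label{i:f1} $(\forall n\in\NPP)$
$\norm{w_n-x_0}\leq320\kappa^3\norm{\xh_n-x_0}$.
\item\label{i:f2} If $x_0\in\dom h$, then $(\forall n\in\NPP)$
$h(x_0)-h(w_n)\leq320\kappa^3\big(h(x_0)-h(\xh_n)\big)$.
\item\label{i:f3} Suppose that $\inf h>-\infty$, and let
$\alpha\in\left]0,2\right[$. There is a constant $C$, depending only on $\kappa$
and $\alpha$, with the following properties:
\begin{enumerate}
\item For every $n\in\NPP$,
\begin{equation}\label{e:main}
n^\alpha\big(h(\xh_n)-\inf h\big)\leq n^\alpha m(\gamma n^2/4)\leq
C\Big(m(\gamma/4)+\max_{1\leq k\leq n}k^\alpha\big(h(w_k)-\inf h\big)\Big).
\end{equation}
\item If $h(\xh_n)-\inf h$ is not $\bigO(n^{-\alpha})$, then there is an infinite
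set of indices $n$, depending only on $\kappa$, $\alpha$, and the problem, for
which
\begin{equation}
h(w_n)>\inf h\quad\text{and}\quad
h(\xh_n)-\inf h\leq C\big(h(w_n)-\inf h\big).
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\Lambda\coloneqq160\kappa^3$. For a given $n\in\NPP$, write
$s\coloneqq\gamma n^2/4$ and $r\coloneqq r(s)$. By Corollary~\ref{c:speed} and
\eqref{e:upper},
\begin{equation}\label{e:both}
\norm{w_n-x_0}\leq\Lambda r\quad\text{and}\quad h(\xh_n)\leq M(s).
\end{equation}

\ref{i:f1}: Lemma~\ref{l:env}\ref{i:env2} with $x=\xh_n$, combined with
\eqref{e:both}, gives $r\leq2\norm{\xh_n-x_0}$. Hence
$\norm{w_n-x_0}\leq2\Lambda\norm{\xh_n-x_0}$.

\ref{i:f2}: Lemma~\ref{l:env}\ref{i:env2} with $x=x_0$ and with $x=w_n$ gives
\begin{equation}
\frac{r^2}{2s}\leq h(x_0)-M(s)\quad\text{and}\quad
M(s)-h(w_n)\leq(2\Lambda-1)\frac{r^2}{2s}.
\end{equation}
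Therefore
$h(x_0)-h(w_n)\leq2\Lambda(h(x_0)-M(s))\leq2\Lambda(h(x_0)-h(\xh_n))$.

\ref{i:f3}: Set $\mu_n\coloneqq m(\gamma n^2/4)$ and
$e_n\coloneqq h(w_n)-\inf h$, and let $K\geq2$ be the least integer such that
$\Lambda^2K^{\alpha-2}\leq1/2$. By \eqref{e:both} and
Lemma~\ref{l:env}\ref{i:env4}, applied with $K^2$ in place of $K$,
\begin{equation}
(\forall n\in\NPP)\quad h(\xh_n)-\inf h\leq\mu_n\quad\text{and}\quad
\mu_{Kn}\leq e_n+\Lambda^2K^{-2}\mu_n.
\end{equation}
Both claims now follow from Lemma~\ref{l:seq} with $\beta=2$ and $L=\Lambda^2$, the
constant being $C\coloneqq2K^{2\alpha}$.
\end{proof}

Since $m(\gamma/4)\leq h(x_0)-\inf h$, inequality \eqref{e:main} implies
\eqref{e:carl}. Item \ref{i:f3}(b) has the following consequence: if the error of
some bounded method is $\mathrm{o}(h(\xh_n)-\inf h)$, then FISTA already has the
rate $\bigO(n^{-\alpha})$ on that problem for every $\alpha<2$.

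\begin{remark}\label{r:scope}
The constants in Theorem~\ref{t:fista} depend on the method only through $\kappa$.
\begin{enumerate}
\item The competitor may therefore be selected among the $\kappa$-stable methods
with full knowledge of the problem and of $n$.
\item FISTA restarted at any prescribed set of indices is $2$-stable, because its
iterates never leave the ball used in the proof of Example~\ref{ex:fista}. A run
with adaptive restarts \cite{OC} coincides with a run of one of these methods.
Hence Theorem~\ref{t:fista} holds, with $\kappa=2$, for every rule that chooses
the restart times.
\item Boundedness cannot be dropped: the output
$x_n=x_0+2^n(Tx_0-x_0)$ violates \ref{i:f1} and \ref{i:f2}, with any constant, on
a nonzero linear function.
\end{enumerate}
\end{remark}

\begin{example}\label{ex:two}
Both parts of Theorem~\ref{t:fista}\ref{i:f3} fail for $\alpha=2$. Take $\HH=\RR$,
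$g=0$, $x_0=0$, and $f(x)\coloneqq\gamma^{-1}\exp(-\sqrt x)$ for $x\geq1$, extended
to $x<1$ by its tangent at $1$. This is a smooth problem, $f$ is positive and
decreasing, and $\inf f=0$. The comparison point $(\ln t)^2$ shows that
$m(t)=\bigO((\ln t)^4/t)$. By \eqref{e:upper},
$f(\xh_n)=\bigO((\ln n)^4/n^2)$, and so $\xh_n\to+\infty$. The method that runs
classical FISTA and outputs $x_n\coloneqq x_0+4(\xh_n-x_0)$ is $8$-stable, and for
large $n$ it satisfies
\begin{equation}
f(x_n)=\gamma f(\xh_n)^2=\bigO\big((\ln n)^8/n^4\big).
\end{equation}
On the other hand, $f(\xh_n)$ is not $\bigO(1/n^2)$. If it were, then
Lemma~\ref{l:rate}\ref{i:rate1} would give $|\xh_n-\xh_{n-1}|=\bigO(1/n)$, hence
$\xh_n=\bigO(\ln n)$. This would force
$\gamma f(\xh_n)\geq\exp(-\bigO(\sqrt{\ln n}))$, a contradiction.
\end{example}

\section{Other accelerated methods}
\label{sec:other}

The lifting also transfers upper bounds. No information on how the guarantee for
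solvable problems was proved is needed.

\begin{theorem}\label{t:transfer}
Consider a bounded method. Then the following hold:
\begin{enumerate}
\item\label{i:t1} Let $(\vartheta_n)_{n\in\NPP}$ be a sequence in
$\left]0,+\infty\right[$ with $t_n=\bigO(\vartheta_n)$. Suppose that
$\sup_n\vartheta_n(h(x_n)-\min h)<+\infty$ on every solvable problem in $\PP$.
Then there is a constant $C$ such that, on every problem in $\PP$ with
$\inf h>-\infty$,
\begin{equation}
(\forall n\in\NPP)\quad h(x_n)-\inf h\leq C\,m(\vartheta_n).
\end{equation}
\item\label{i:t2} Suppose that the method is accelerated. Then there is a constant
$C$ such that, on every problem in $\PP$ with $\inf h>-\infty$,
\begin{equation}\label{e:transfer}
(\forall n\in\NPP)\quad h(x_n)-\inf h\leq C\,m(\gamma n^2/4).
\end{equation}
In particular, $h(x_n)\to\inf h$, and $\norm{x_n}\to+\infty$ if
$\Argmin h=\varnothing$.
\end{enumerate}
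\end{theorem}

\begin{proof}
\ref{i:t1}: Let $\kappa$ and $B$ be given by Lemma~\ref{l:ubp}, and choose
$L\geq1$ such that $t_n\leq L\vartheta_n$ for every $n$. Fix $n$ and apply
Theorem~\ref{t:lift} with $t\coloneqq L\vartheta_n$. The new problem is solvable,
and therefore
\begin{equation}
h(x_n)-h(p_t)\leq(F+G)(\mathbf x_n)-\min(F+G)
\leq\frac{400B\kappa^2r(t)^2}{\vartheta_n}=C\,\frac{r(t)^2}{2t},
\end{equation}
where $C\coloneqq800BL\kappa^2\geq1$. Adding $h(p_t)-\inf h\geq0$, we obtain
$h(x_n)-\inf h\leq C\,m(t)\leq C\,m(\vartheta_n)$.

\ref{i:t2}: By Lemma~\ref{l:markov}, item \ref{i:t1} applies with
$\vartheta_n=\gamma n^2/4$. The last assertions follow from
Lemma~\ref{l:env}\ref{i:env3}.
\end{proof}

The proof of Theorem~\ref{t:fista}\ref{i:f3} uses no property of FISTA other than
\eqref{e:upper}. In view of \eqref{e:transfer}, every bounded accelerated method
is optimal in the same sense, with a constant that also depends on that method.

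Item \ref{i:t1} covers slower methods as well. For example, the proof of
Lemma~\ref{l:rate}\ref{i:rate2} relies on a minimizer, but its conclusion can be
transferred. For admissible parameters and a finite infimum, this gives a
quantitative answer to \cite[Problem~P1]{BBW}.

\begin{corollary}\label{c:tau}
For every admissible sequence $(\tau_n)_{n\in\NPP}$ there is a constant $C$ such
that, on every problem with $\inf h>-\infty$, Algorithm~\ref{alg:fista} satisfies
\begin{equation}
(\forall n\in\NPP)\quad
h(x_n)-\inf h\leq C\,m\big(\gamma(\tau_1+\cdots+\tau_n)\big).
\end{equation}
\end{corollary}

\begin{proof}
Combine Example~\ref{ex:fista}, Lemma~\ref{l:rate}\ref{i:rate2}, and
Theorem~\ref{t:transfer}\ref{i:t1}.
\end{proof}

One might expect a method that converges on all solvable problems to minimize
every problem that is bounded below. This is false, even if the method misses the
rate $1/n^2$ by an arbitrarily slowly growing factor.

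\begin{theorem}\label{t:sharp}
Let $\PP$ be the class of smooth problems, and let $(\omega_n)_{n\in\NPP}$ be a
sequence in $\left[1,+\infty\right[$ with $\omega_n\to+\infty$. Then there is a
bounded method for which the following hold:
\begin{enumerate}
\item\label{i:s1} On every solvable smooth problem,
$h(x_n)-\min h=\bigO(\omega_n/n^2)$ and $(x_n)_{n\in\NPP}$ converges weakly to a
minimizer.
\item\label{i:s2} On some smooth problem in $\ell^2$ with $\inf h>-\infty$, we
have $\varlimsup h(x_n)=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\omega_n$ by $\min\{\omega_n,n\}$, we may assume that $\omega_n\leq n$.
The method runs classical FISTA and outputs
\begin{equation}
x_n\coloneqq\xh_n+\sqrt{\omega_n}\,(\xh_n-\xh_{n-1}).
\end{equation}

\ref{i:s1}: On a solvable problem, \eqref{e:upper} and
Lemma~\ref{l:rate}\ref{i:rate1} give $\norm{x_n-\xh_n}^2=\bigO(\omega_n/n^2)$,
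which tends to $0$. Thus the method is bounded. Moreover, $(\xh_n)_{n\in\NPP}$
converges weakly to a minimizer \cite{BFN} (see also \cite{JR}), and hence so does
$(x_n)_{n\in\NPP}$. Finally, the descent lemma and the inequality
$\gamma\norm{\nabla f(\xh_n)}^2\leq2(f(\xh_n)-\min f)$ yield
\begin{equation}
f(x_n)-\min f\leq2\big(f(\xh_n)-\min f\big)+\gamma^{-1}\norm{x_n-\xh_n}^2
=\bigO(\omega_n/n^2).
\end{equation}

\ref{i:s2}: Let $a_n$, $c_n$, and $\Delta_n$ be the numbers attached to classical
FISTA in Example~\ref{ex:fista}. Choose $N_1<N_2<\cdots$ with
$\omega_{N_k}\geq8^k$, set $s_k\coloneqq2^{-k}/N_k$, and define
\begin{equation}
\varphi_k(\xi)\coloneqq-s_k\xi+\tfrac12(\xi-s_kc_{N_k})_+^2,\qquad
f(x)\coloneqq\frac1\gamma\sum_{k\in\NPP}\varphi_k(x^{(k)})\quad(x\in\ell^2),\qquad
x_0\coloneqq0.
\end{equation}
The function $\gamma f$ is the sum of a continuous linear functional and half the
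squared distance to a nonempty closed convex set, so this is a smooth problem.
Since $\min\varphi_k=-s_k^2(c_{N_k}+1/2)\geq-2\cdot4^{-k}$, the number
$\sum_k\min\varphi_k$ is a finite lower bound for $\gamma f$.

Fix $k$ and write $N\coloneqq N_k$. We have $\varphi_k'=-s_k$ on
$\left]-\infty,s_kc_N\right]$, and $a_j\leq c_N$ for $j\leq N$. By induction, the
$k$th coordinates of $y_j$ and $\xh_j$ are $s_ka_j$ and $s_kc_j$ for $j\leq N$.
Hence $x_N^{(k)}=s_k(c_N+\sqrt{\omega_N}\Delta_N)$. Because
$\sqrt{\omega_N}\Delta_N\geq2$ and $\Delta_N\geq N/4$, we conclude that
\begin{equation}
\gamma f(x_N)-\sum_{i\in\NPP}\min\varphi_i
\geq\varphi_k(x_N^{(k)})-\min\varphi_k
=\frac{s_k^2}{2}\big(\sqrt{\omega_N}\Delta_N-1\big)^2
\geq\frac{s_k^2\omega_NN^2}{128}\geq\frac{2^k}{128}.
\end{equation}
Thus $f(x_{N_k})\to+\infty$.
\end{proof}

We now put the lower and upper bounds together. Below the exponent $2$, the best
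rate attainable by bounded methods is determined by $m$, and its exponent is twice
that of ISTA.

\begin{corollary}\label{c:equiv}
Consider a problem in $\PP$ with $\inf h>-\infty$, and let
$\alpha\in\left]0,2\right[$. Then the following are equivalent:
\begin{enumerate}
\item\label{i:e1} Some bounded method satisfies
$h(x_n)-\inf h=\bigO(n^{-\alpha})$.
\item\label{i:e2} $m(t)=\bigO(t^{-\alpha/2})$ as $t\to+\infty$.
\item\label{i:e3} Every bounded accelerated method satisfies
$h(x_n)-\inf h=\bigO(n^{-\alpha})$.
\item\label{i:e4} $h(\xh_n)-\inf h=\bigO(n^{-\alpha})$.
\item\label{i:e5} $h(T^nx_0)-\inf h=\bigO(n^{-\alpha/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{i:e1}$\Rightarrow$\ref{i:e2}: Use \eqref{e:main} with $w_k=x_k$, replacing
$x_k$ by $z_k\in\dom h$ at the finitely many indices where $h(x_k)=+\infty$, and
recall that $m$ is decreasing.

\ref{i:e2}$\Rightarrow$\ref{i:e3}: Theorem~\ref{t:transfer}\ref{i:t2}.

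\ref{i:e3}$\Rightarrow$\ref{i:e4}$\Rightarrow$\ref{i:e1}: Classical FISTA is
bounded and accelerated.

\ref{i:e2}$\Rightarrow$\ref{i:e5}: Corollary~\ref{c:tau} with $\tau_n\equiv1$.

\ref{i:e5}$\Rightarrow$\ref{i:e2}: Example~\ref{ex:fista} and
Corollary~\ref{c:speed} give $\norm{T^nx_0-x_0}\leq80\,r(\gamma n)$. By
Lemma~\ref{l:env}\ref{i:env4}, inequality \eqref{e:rec} holds for every
$K\in\NPP$ with $\mu_n=m(\gamma n)$, $e_n=h(T^nx_0)-\inf h$, $L=80^2$, and
$\beta=1$. Apply Lemma~\ref{l:seq}\ref{i:seq1} with the exponent $\alpha/2<1$.
\end{proof}

When $m$ behaves like a power, the lower bound holds at every iteration.

\begin{theorem}\label{t:exact}
Consider a problem in $\PP$ with $\inf h>-\infty$, and suppose that
\begin{equation}\label{e:power}
(\exists\,\theta\in\left]0,1\right[)\quad m(t)\asymp t^{-\theta}
\quad\text{on }\left[\gamma,+\infty\right[.
\end{equation}
This is the case whenever $\HH=\RR^N$, the epigraph of $h$ is semialgebraic, and
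$\Argmin h=\varnothing$. Then the following hold:
\begin{enumerate}
\item\label{i:x1} For every $\kappa\geq1$ there exists $c>0$ such that every
$\kappa$-stable method satisfies
\begin{equation}
(\forall n\in\NPP)(\forall w\in S_n)\quad
h(w)-\inf h\geq c\,t_n^{-\theta}\geq c\,(2\kappa\gamma)^{-\theta}n^{-2\theta}.
\end{equation}
\item\label{i:x2} Every bounded accelerated method satisfies
$h(x_n)-\inf h\asymp n^{-2\theta}$.
\item\label{i:x3} Algorithm~\ref{alg:fista} satisfies
$h(x_n)-\inf h\asymp(\tau_1+\cdots+\tau_n)^{-\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first verify \eqref{e:power} in the semialgebraic case. The function $m$ is
positive, decreases to $0$, and is semialgebraic by the Tarski--Seidenberg
theorem. A positive semialgebraic function of one variable is asymptotic at
$+\infty$ to a positive multiple of a rational power (see, e.g., \cite{vdDM}).
Hence $m(t)\asymp t^{-\theta}$ on $\left[\gamma,+\infty\right[$ for some
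$\theta>0$. By Lemma~\ref{l:env}\ref{i:env3}\&\ref{i:env4}, we have
$t\,m(t)\geq r(t)^2/2\to+\infty$, and so $\theta<1$.

\ref{i:x1}: Let $C_1t^{-\theta}\leq m(t)\leq C_2t^{-\theta}$ for $t\geq\gamma$,
where $C_1>0$. Corollary~\ref{c:speed} and Lemma~\ref{l:env}\ref{i:env4} give, for
every $K\geq1$,
\begin{equation}
h(w)-\inf h\geq m(Kt_n)-400\kappa^4K^{-1}m(t_n)
\geq\big(C_1K^{-\theta}-400\kappa^4C_2K^{-1}\big)t_n^{-\theta}.
\end{equation}
Since $\theta<1$, the factor in parentheses is positive for large $K$. The second
inequality in \ref{i:x1} follows from Lemma~\ref{l:markov}.

\ref{i:x2}: Combine \ref{i:x1}, Lemma~\ref{l:ubp}\ref{i:ubp1}, and
Theorem~\ref{t:transfer}\ref{i:t2}.

\ref{i:x3}: Combine \ref{i:x1}, \eqref{e:clockfista}, and Corollary~\ref{c:tau}.
\end{proof}

\begin{example}
Let $\gamma=1$, $\HH=\RR^2$, and $x_0=0$. Consider the sets
$U\coloneqq\{(\xi,\eta)\mid\eta\leq0\}$ and
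$V\coloneqq\{(\xi,\eta)\mid\xi>0,\ \xi\eta\geq1\}$, which are disjoint and at
distance zero. Let $f\coloneqq d_U^2/2$ and let $g$ be the indicator function of
$V$, so that $T=\mathrm P_V\mathrm P_U$. The inequality of arithmetic and geometric
means gives $m(t)=\sqrt{t+1}/t$, whence $\theta=1/2$. Alternating projections
therefore satisfy $d_U(x_n)\asymp n^{-1/4}$, and classical FISTA satisfies
$d_U(\xh_n)\asymp n^{-1/2}$. No bounded method produces points of $V$ that
approach $U$ at a faster order.
\end{example}

\section{Open problems}
\label{sec:open}

The following questions are left unanswered.
\begin{enumerate}[label=\textbf{P\arabic*},leftmargin=*]
\item On the smooth class, is every accelerated method with $y_{n+1}=z_n=x_n$
automatically bounded?
\item Does Theorem~\ref{t:fista} extend to backtracking rules whose step sizes
remain bounded?
\item What is the best dependence on $\kappa$ in Corollary~\ref{c:speed}?
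\end{enumerate}

\appendix
\section*{Appendices}

\section{}\label{app:seq}
\begin{proof}[Proof of Lemma~\ref{l:seq}]
For $j\geq0$, set $\lambda_j\coloneqq K^{j\alpha}\mu_{K^j}$. Since
$(\mu_n)_{n\in\NPP}$ is decreasing,
\begin{equation}\label{e:between}
K^j\leq n<K^{j+1}\quad\Rightarrow\quad n^\alpha\mu_n\leq K^\alpha\lambda_j.
\end{equation}

\ref{i:seq1}: Fix $n$, let $j$ be as in \eqref{e:between}, and set
$E\coloneqq\max_{1\leq k\leq n}k^\alpha e_k$. By \eqref{e:rec} and the choice of
$K$, we have $\lambda_{i+1}\leq K^\alpha E+\lambda_i/2$ for $0\leq i<j$. Hence
$\lambda_j\leq\mu_1+2K^\alpha E$, and \eqref{e:between} gives the claim.

\ref{i:seq2}: If the set were finite, then $(\lambda_j)_{j\geq0}$ would be
eventually decreasing, and $(n^\alpha\mu_n)_{n\in\NPP}$ would be bounded by
\eqref{e:between}. For $n$ in the set, we have $\mu_n\geq\mu_{Kn}>0$, and
\eqref{e:rec} gives
$e_n\geq(K^{-\alpha}-LK^{-\beta})\mu_n\geq K^{-\alpha}\mu_n/2$.
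\end{proof}

\section{}\label{app:env}
\begin{proof}[Proof of Lemma~\ref{l:env}]
Recall that $(x_0-p_t)/t\in\partial h(p_t)$.

\ref{i:env1}: Set $u\coloneqq x_0-p_t$ and $v\coloneqq x_0-p_{Kt}$. Monotonicity of
$\partial h$ gives $\scal{Ku-v}{v-u}\geq0$. Expanding and using the
Cauchy--Schwarz inequality, we get $(K\norm u-\norm v)(\norm v-\norm u)\geq0$.
This product would be negative if $\norm v>K\norm u$.

\ref{i:env2}: By the subgradient inequality,
\begin{equation}
h(x)\geq h(p_t)+\frac{\scal{x_0-p_t}{x-p_t}}{t}
\geq h(p_t)+\frac{r(t)^2}{t}-\frac{r(t)\norm{x-x_0}}{t}.
\end{equation}

\ref{i:env3}: The function $M$ is decreasing and bounded below by $\inf h$, and
its limit is at most $h(x)$ for every $x\in\HH$. If a minimizing sequence has a
bounded subsequence, then it has a weak sequential cluster point, which is a
minimizer by weak lower semicontinuity. Finally, $h(p_s)\leq M(s)\to\inf h$.

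\ref{i:env4}: The first inequality holds because $h(p_t)\geq\inf h$. It implies
that
\begin{equation}
M(Kt)\leq h(w)+\frac{\Lambda^2r(t)^2}{2Kt}\leq h(w)+\frac{\Lambda^2m(t)}{K},
\end{equation}
which is the second.
\end{proof}

\section{}\label{app:rate}
\begin{proof}[Proof of Lemma~\ref{l:rate}]
We use the notation of Fact~\ref{f:step}, and set $e_n\coloneqq h(x_n)-\inf h$ and
$\sigma_n\coloneqq e_n+\nu_n$.

\ref{i:rate1}: Admissibility implies that $\tau_{n+1}\leq\tau_n+1$, and thus
$\tau_{n+1}^2-(\tau_n-1)^2\leq\tau_{n+1}+2\tau_n-1\leq3\tau_n$. By
\eqref{e:kinetic},
\begin{equation}
\tau_{n+1}^2\sigma_{n+1}\leq(\tau_n-1)^2\sigma_n+3\tau_ne_n
\leq\Big(1-\frac1{\tau_n}\Big)\tau_n^2\sigma_n+\frac{1}{\tau_n}\,3\tau_n^2e_n.
\end{equation}
By induction, $\tau_n^2\sigma_n\leq\max\{\sigma_1,3\sup_k\tau_k^2e_k\}$ for every
$n$.

\ref{i:rate2}: Taking $z\in\Argmin h$ in \eqref{e:energy} and using \ref{i:rate1},
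we find $B>0$ such that $\sum_j\delta_je_j\leq B$ and $\tau_j^2\sigma_j\leq B$ for
every $j$. Since $0\leq(\tau_j-1)/\tau_{j+1}\leq1-1/\tau_{j+1}$, inequality
\eqref{e:kinetic} gives
\begin{equation}\label{e:drop}
\nu_j\leq\tau_{j+1}(\sigma_j-\sigma_{j+1}).
\end{equation}
In particular, $(\sigma_j)_{j\in\NPP}$ is decreasing. Fix $n$ with $\sigma_n>0$,
and let $j<n$. If $e_j\geq\sigma_j/2$, then $\delta_j\leq2\delta_je_j/\sigma_n$.
Otherwise $\nu_j\geq\sigma_j/2$, and \eqref{e:drop} yields
\begin{equation}
\delta_j\leq\tau_{j+1}
\leq\frac{2\tau_{j+1}^2(\sigma_j-\sigma_{j+1})}{\sigma_j}
\leq2B\Big(\frac1{\sigma_{j+1}}-\frac1{\sigma_j}\Big).
\end{equation}
Summing over $j<n$ gives $\sum_{j<n}\delta_j\leq4B/\sigma_n$. Therefore
$\tau_1+\cdots+\tau_n=\tau_n^2+\sum_{j<n}\delta_j\leq5B/\sigma_n$, and the claim
follows because $e_n\leq\sigma_n$.
\end{proof}

\end{document}
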